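\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Spd}{\mathrm{SPD}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\frg}{\mathfrak{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universality of congruence-based architectures for DNNs on positive-definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
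This work determines when networks that alternate congruences $X\mapsto WXW^\top$ with a function of the eigenvalues are universal approximators on $d\times d$ positive-definite matrices. SPDNet, the standard such network, is known to collapse to one hidden layer when its weights are semi-orthogonal. We prove that it becomes universal once the weights may leave the orthogonal group, by however little, and that the minimal matrix size for scalar outputs is exactly $d+1$. We then classify all continuous activation functions, for inputs padded with an identity block. With an affine classifier, the architecture is universal if and only if the activation is not a M\"obius function. It is universal at bounded depth if and only if the activation is not rational. Two hidden layers then suffice, whereas one never does for $d\geq3$. Finally, we characterize the activations for which the matrix-valued feature maps are themselves universal. The usual eigenvalue rectification fails this last test, and a translate of it passes.
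\end{abstract}

\begin{IEEEkeywords}
Deep learning, Symmetric positive-definite matrices, Universal approximation, Matrix functions.
\end{IEEEkeywords}

\section{Introduction}

Covariance matrices are standard descriptors of multichannel signals, for instance in brain-computer interfaces \cite{barachant}. They belong to the cone of symmetric positive-definite (SPD) matrices, whose Riemannian geometry \cite{pennec} underlies many learning algorithms.

The reference deep neural network (DNN) for such data is SPDNet \cite{spdnet}. It alternates BiMap layers $X\mapsto WXW^\top$ with ReEig layers, which replace each eigenvalue $x$ by $\max(\epsilon,x)$. A matrix logarithm (LogEig) and an affine classifier end the network. The weights are usually constrained to be semi-orthogonal, and batch normalization layers are sometimes inserted \cite{brooks}.

Oswald and Massart \cite{oswald} proved that, under this constraint, a stack of BiMap and ReEig layers of any depth is equivalent to one with a single ReEig layer. They suggested looking for more expressive activation functions. Maia et al.\ \cite{maia} observed the absence of any gain from depth on EEG data, and proposed input-dependent weights as a remedy. These works leave open whether the weakness comes from the constraint, from the activation, or from the congruences themselves.

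The corresponding questions are well understood for Euclidean networks. One hidden layer is universal exactly when the (continuous) activation is not a polynomial \cite{leshno}. Deep networks only need a non-affine activation, under a mild regularity assumption \cite{kidger}, and the minimal width of scalar ReLU networks is the input dimension plus one \cite{hanin}. Such results extend to manifolds if a Euclidean network is placed between suitable charts \cite{kratsios}. They do not apply to SPDNet. A congruence has only $n^2$ parameters on a space of dimension $n(n+1)/2$ and preserves the Loewner order, and the activation does not act on the entries. To our knowledge, no universal approximation theorem was available for this architecture. \\

\noindent\textbf{Contributions:}
In Section~\ref{sec:square}, we show that SPDNet with invertible weights is universal, even if the weights are arbitrarily close to orthogonal, and we find the minimal matrix size. In Section~\ref{sec:rect}, we obtain the analogues of \cite{leshno,kidger} for all continuous activations. Rational functions take the role of polynomials, M\"obius functions take that of affine functions, and the minimal depth is two instead of one. In Section~\ref{sec:features}, we characterize the activations that make the feature extractor universal on its own, and deduce a guarantee for distance-based classifiers. Table~\ref{tab:act} summarizes the classification.

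\noindent\textbf{Notations:}
We write $\Sym(n)$, $\Spd(n)$ and $\GL(n)$ for the symmetric, SPD and invertible real matrices of size $n$. The symbols $\preceq$, $\oplus$ and $\otimes$ denote the Loewner order, the block-diagonal sum and the Kronecker product. The norm $\|\cdot\|$ is the spectral norm, while orthogonality in $\Sym(n)$ refers to $\langle A,B\rangle=\tr(AB)$. The $e_i$ are the canonical basis vectors, $x_+=\max(x,0)$, and $\sigma^{(j)}$ is the $j$-th iterate of $\sigma$.

\section{Problem formulation}\label{sec:prob}

Let $\sigma:(0,\infty)\to(0,\infty)$ be continuous, and let $g$ be the associated matrix function, which applies $\sigma$ to the eigenvalues. We consider networks $\phi=f\circ\Phi:\Spd(d)\to\R^K$, where
\begin{equation}\label{eq:arch}
\begin{split}
X_0&=X\oplus I_p,\\
X_\ell&=g(W_\ell X_{\ell-1}W_\ell^\top),\qquad \ell=1,\dots,L,\\
\Phi(X)&=W_{L+1}X_LW_{L+1}^\top .
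\end{split}
\end{equation}
All weights have full row rank, so the matrix size never increases from its initial value $n=d+p$. We call $\Phi$ a \emph{feature extractor block} (or simply a block) of depth $L$ and padding $p$. For $p=0$, this is the architecture of \cite{oswald}, followed by a last BiMap layer as in \cite{spdnet}. Padding is how we let the network be wider than its input; dimension-increasing layers are also used in practice \cite{spdlearn}.

The classifier $f$ is either an \emph{affine classifier}, that is, an affine function of the entries of $\Phi(X)$, or a \emph{LogEig classifier}, that is, an affine function of the entries of $\log\Phi(X)$. A family of maps on $\Spd(d)$ is \emph{universal} if, on every compact set $\calX\subset\Spd(d)$, it approximates uniformly every continuous map with the same codomain.

Unrestricted padding amounts to having positive-semidefinite biases. Call $Y\mapsto VYV^\top+B$ an \emph{affine layer} if $B\succeq0$ and $VV^\top+B\succ0$, where $V$ has any shape.

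\begin{lemma}\label{lem:bias}
The blocks of depth $L$ with arbitrary padding are exactly the maps $A_{L+1}\circ g\circ A_L\circ\dots\circ g\circ A_1$, where the $A_\ell$ are affine layers. In particular, a composition of blocks is a block, and depths add up.
\end{lemma}

\begin{proof}
The map $X\mapsto W_1(X\oplus I_p)W_1^\top$ is an affine layer, which gives one inclusion. Conversely, let $p$ be the sum of the output sizes of the $A_\ell$. If the current matrix is $Y\oplus cI$ with $c>0$, the weight $[V,\ (B/c)^{1/2}]\oplus I$ has full row rank and produces $(VYV^\top+B)\oplus cI$, with a smaller identity block. The activation preserves this form.
\end{proof}

\section{Model expressivity for invertible weight matrices}\label{sec:square}

This section concerns SPDNet itself. If all weights are orthogonal and $L\geq1$, its output is an affine function of $\log g(X)$, whatever the depth and padding \cite[Cor.~1]{oswald}. The next result shows that any relaxation of the constraint on the singular values removes this limitation.

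\begin{theorem}\label{thm:reeig}
Let $\sigma(x)=\max(\epsilon,x)$ with $0<\epsilon\leq1$, and consider networks with a LogEig classifier.
\begin{itemize}
\item[(a)] If $n(n+1)/2>d(d+1)/2+K$, the networks with padding $n-d$ and weights in $\GL(n)$ are universal. In particular, $n=d+1$ suffices when $K\leq d$.
\item[(b)] The networks without padding are not universal, for this or any other nondecreasing $\sigma$.
\item[(c)] If $d\geq2$, the networks without padding and with weights in $\GL(d)$ still approximate every real function on every finite subset of $\Spd(d)$.
\item[(d)] Let $0<\alpha<1$. On inputs $X\succeq\epsilon I$, statements (a) and (c) remain true if all singular values of all weights must lie in $[1-\alpha,1+\alpha]$.
\end{itemize}
\end{theorem}

The proof moves the data to a small neighborhood of $I$ and shows that SPDNet can simulate there any ReLU network of width $n(n+1)/2-1$.

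Fix $n\geq2$. Let $\calN$ be the set of continuous maps $\Spd(n)\to\Spd(n)$ that are limits, uniformly on compact sets, of compositions of $g$ and invertible congruences. It is closed under composition and under such limits. It does not depend on $\epsilon$, since it contains the positive scalings, so we take $\epsilon=1$ when studying it. Write $E=e_ne_n^\top$, and let $X'$ be the leading principal submatrix of $X$ of size $n-1$. We regard $\R^{n-1}$ and $\Sym(n-1)$ as subspaces of $\R^n$ and $\Sym(n)$.

\begin{lemma}\label{lem:reset}
The set $\calN$ contains the map
\[
T(X)=X+\bigl(1-1/(X^{-1})_{nn}\bigr)_+E,
\]
and the maps $X\mapsto(\eta X'+B)\oplus1$ for all $\eta>0$ and $B\succeq0$.
\end{lemma}

\begin{proof}
We have $g(Y)=Y+u(Y^{-1})$, where $u(s)=(1-1/s)_+$ is continuous on $[0,\infty)$ with $u(0)=0$. Let $D_t=tI_{n-1}\oplus1$. Then
\[
D_t^{-1}g(D_tXD_t)D_t^{-1}=X+D_t^{-1}u(D_t^{-1}X^{-1}D_t^{-1})D_t^{-1}.
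\]
As $t\to\infty$, we have $D_t^{-1}\to E$, and the right-hand side tends to $T(X)$ locally uniformly. Hence $T\in\calN$.

As $t\to0$, $T(D_tXD_t)$ tends to $X'\oplus1$. We call this map the \emph{reset}. For $b\in\R^{n-1}$, the congruence by $I+be_n^\top$ followed by a reset sends $X'\oplus1$ to $(X'+bb^\top)\oplus1$. It remains to scale the input by $\eta$ and to write $B$ as a sum of matrices $bb^\top$.
\end{proof}

Let $\calT$ be the set of continuous maps $F:\Sym(n)\to\Sym(n)$ with the following property. For every compact set, every $\delta>0$ and all small enough $\eta>0$, some $\Psi\in\calN$ satisfies
\[
\|\Psi(I+\eta H)-I-\eta F(H)\|\leq\delta\eta
\]
for all $H$ in that compact set. By uniform continuity on compact sets, $\calT$ is closed under composition. It is also closed under locally uniform limits.

The set $\calT$ contains the orthogonal congruences. It contains the translation by any $B\in\Sym(n)$, obtained from the weight $I+\eta B/2$. Since $1/((I+\eta H)^{-1})_{nn}=1+\eta H_{nn}+O(\eta^2)$, the choice $\Psi=T$ shows that $\calT$ contains the map that replaces $H_{nn}$ by $(H_{nn})_+$ and fixes the other entries. By permutation, the same holds for $H_{11}$. Translating first by $-tE$ and letting $t\to\infty$, we find that $\calT$ contains the orthogonal projection $P$ onto
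\[
\calH=\{H\in\Sym(n):H_{nn}=0\}.
\]
Let $\calT_0$ be the set of maps $F:\calH\to\calH$ such that $F\circ P\in\calT$. It is again closed under composition and limits.

\begin{proposition}\label{prop:relu}
The set $\calT_0$ contains every affine map of $\calH$ whose linear part is a contraction with nonnegative determinant. It also contains the coordinatewise ReLU in any orthonormal basis of $\calH$.
\end{proposition}

Here a contraction has operator norm at most one. The proof uses frequent projections to enlarge a Lie algebra, a phenomenon known in quantum control \cite{burgarth}.

\begin{proof}
\emph{Rotations.} The set $G=\calT_0\cap\SO(\calH)$ is a closed subsemigroup of a compact group, hence a closed subgroup. Let $\frg$ be its Lie algebra. For a skew-symmetric $A$, define $Z_AH=P(AH-HA)$ on $\calH$. This operator is skew. The $k$-th iterate of $H\mapsto P(e^{A/k}He^{-A/k})$ tends to $e^{Z_A}$, so that $Z_A\in\frg$ for all such $A$.

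We show that $\frg$ contains all skew operators on $\calH$. Write $(u\wedge v)H=\langle v,H\rangle u-\langle u,H\rangle v$. For $a\in\R^{n-1}$, set
\[
A_a=ae_n^\top-e_na^\top,\qquad \xi_a=ae_n^\top+e_na^\top,\qquad Z_a=Z_{A_a}.
\]
Then $\calH$ is the orthogonal sum of $\Sym(n-1)$ and $\Xi=\{\xi_a:a\in\R^{n-1}\}$. Since $[A_a,E]=\xi_a$, we have $Z_bH=[A_b,H]+\langle\xi_b,H\rangle E$, and therefore
\[
[Z_a,Z_b]=Z_{[A_a,A_b]}+\xi_a\wedge\xi_b .
\]
Thus $\frg$ contains every skew operator supported on $\Xi$.

If $A$ is supported on the first $n-1$ coordinates, $Z_A$ preserves both $\Sym(n-1)$ and $\Xi$, and we may subtract its part on $\Xi$. Hence, for each $Q\in\SO(n-1)$, $G$ contains the rotation that acts on $\Sym(n-1)$ by congruence with $Q$ and fixes $\Xi$. Next, $Z_a\xi_b=ab^\top+ba^\top$ and $Z_aY=-\xi_{Ya}$ for $Y\in\Sym(n-1)$, that is,
\begin{equation}\label{eq:Za}
Z_a=\frac12\sum_{i=1}^{n-1}(ae_i^\top+e_ia^\top)\wedge\xi_{e_i}.
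\end{equation}
Averaging the conjugates of \eqref{eq:Za} by the above rotations gives $I_{n-1}\wedge\xi_a/(n-1)\in\frg$. So $\frg$ contains every skew operator supported on the $n$-dimensional space $\calW=\Xi+\R I_{n-1}$. If $n=2$, then $\calW=\calH$ and the claim holds.

Let $n\geq3$, and let $z_i\in\calW^\perp$ be the traceless part of $ae_i^\top+e_ia^\top$ in $\Sym(n-1)$. By \eqref{eq:Za}, $\sum_iz_i\wedge\xi_{e_i}\in\frg$. Bracketing with a skew operator $S$ on $\calW$ replaces each $\xi_{e_i}$ by $S\xi_{e_i}$. In dimension at least three, products of skew matrices span all matrices. Hence $z_i\wedge w\in\frg$ for each $i$ and each $w\in\calW$. As $a$ and $i$ vary, the $z_i$ span the orthogonal complement of $\calW$ in $\calH$. Finally, $[z\wedge w,z'\wedge w]=-z\wedge z'$ for $z,z'$ in this complement and a unit $w\in\calW$. This proves the claim, and $G=\SO(\calH)$.

\emph{Contractions.} Let $Q$ be the rotation by $\theta\in[0,\pi/2]$ in the plane of $e_1$ and $e_n$. The unit normals to the hyperplanes $\calH$ and $Q\calH Q^\top$ have inner product $\cos^2\theta$. So the map $H\mapsto P(QHQ^\top)$ on $\calH$ has singular values $1,\dots,1,\cos^2\theta$. Its determinant is nonnegative by continuity from $\theta=0$. By the singular value decomposition, these maps and $\SO(\calH)$ generate all contractions with nonnegative determinant. Translations are already in $\calT_0$.

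\emph{ReLU.} Conjugating the rectification of $H_{11}$ by rotations gives the rectification along any unit vector of $\calH$. We compose these over an orthonormal basis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reeig}]
(a) Let $F:\calX\to\R^K$ be continuous and $\delta>0$. By \cite[Thm.~1]{hanin}, ReLU networks with $D$ inputs, $K$ outputs and hidden width $D+K$ approximate uniformly all continuous maps on compact sets. With $D=d(d+1)/2$, we get a ReLU network $R$ of width $\dim\calH$ within $\delta$ of $F$.

Completing with zeros, we regard all affine maps of $R$ as maps of $\calH$. The input is $X\oplus0$, and $\R^K$ is identified isometrically with a proper subspace of $\calH$. Going from the first hidden layer to the last, we swap two units when needed to make each determinant nonnegative. The output map is singular, so it needs no correction. As the ReLU is positively homogeneous, we can make all linear parts contractions at the price of a factor $\theta>0$ on the output. Thus $\theta R\in\calT_0$ by Proposition~\ref{prop:relu}.

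By Lemma~\ref{lem:reset}, for $0<\eta\leq1$ some element of $\calN$ sends $X\oplus I_{n-d}$ to $I+\eta(X\oplus0)$. Hence, for all small $s=\eta\theta$, there is a block with weights in $\GL(n)$ such that
\begin{equation}\label{eq:small}
\|\Phi(X)-I-sF(X)\|\leq2\delta s\qquad\forall X\in\calX.
\end{equation}
Then $s^{-1}\log\Phi$ is within $3\delta$ of $F$ for small $s$.

(b) The argument is in the spirit of \cite{johnson}. Completing weights with zeros and using biases $0\oplus I$, we write an unpadded network with affine layers of size $d\times d$. Perturb the weights to invertible ones and replace $\sigma(x)$ by $\sigma(x)+\eta x$, with $\eta>0$ small. The perturbed block is a continuous injection of $\Spd(d)$ into itself, so it is open by invariance of domain. Each output of the perturbed network is then constant or open. Its maximum over a closed ball is thus attained on the boundary. This property passes to uniform limits, and it fails for $X\mapsto-\|X-I\|$.

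(c) Choose a unit vector $v$ such that $v^\top Xv$ takes distinct values on the finite set. A rotation followed by permutations and resets gives the map $X\mapsto(v^\top Xv)\oplus I_{d-1}$, which is therefore in $\calN$ for $n=d$. We conclude by (a), with input size one, $K=1$ and $n=d$.

(d) Multiplying $W_{L+1}$ by a large constant only shifts $\log\Phi$ by a constant, and lets us apply $g$ to the output without changing it on $\calX$. It thus suffices to factor one layer $Y\mapsto g(WYW^\top)$ on inputs $Y\succeq\epsilon I$. Write $W=c^{-1}QS$ with $Q$ orthogonal, $S\succeq I$ and $c\geq1$. Use $k$ layers with weight $S^{1/k}$, one with weight $Q$, and $k$ with weight $c^{-1/k}I$. The activation is the identity in the first $k+1$ layers. Since $g(b\,g(Y))=g(bY)$ for $0<b\leq1$, the composition equals the original layer. Take $k$ large.
\end{proof}

One scalar output is enough for classification with any number of classes.

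\begin{corollary}\label{cor:bayes}
For every probability distribution on $\Spd(d)\times\{1,\dots,K\}$, the infimum of the classification error of SPDNet with padding one and weights in $\GL(d+1)$ is the Bayes error.
\end{corollary}

\begin{proof}
Choose disjoint compact subsets $\calX_k$ of the Bayes decision regions, with total probability close to one. By Theorem~\ref{thm:reeig}(a), some scalar network $y$ is within $1/3$ of $k$ on each $\calX_k$. On that set, the largest of the scores $jy-j^2/2$ is the one with $j=k$.
\end{proof}

\begin{remark}
At inference, an orthogonal BiMap layer $Q$ followed by the batch normalization of \cite{brooks} is the congruence by $C^{1/2}QM^{-1/2}$. Here $M$ is the mean of the incoming data and $C\in\Spd(n)$ is trainable. By the polar decomposition, every invertible weight has this form. Theorem~\ref{thm:reeig}(a) and Corollary~\ref{cor:bayes} therefore hold for batch-normalized SPDNet with exactly orthogonal weights.
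\end{remark}

\section{Model expressivity for rectangular weight matrices}\label{sec:rect}

From now on, $\sigma$ is any positive continuous function and the padding is arbitrary. We use Lemma~\ref{lem:bias} freely. The \emph{degree} of a function on an interval is the least $q$ for which it is a ratio of polynomials of degree at most $q$. It is infinite if the function is not rational. We call the functions of degree at most one \emph{M\"obius functions}.

\begin{theorem}\label{thm:degree}
Let $d,K\geq1$, and consider networks with an affine classifier.
\begin{itemize}
\item[(a)] They are universal if and only if $\sigma$ is not a M\"obius function. For $d\geq3$, the same equivalence holds with a LogEig classifier.
\item[(b)] If $\sigma$ is not rational, the networks of depth two are universal. If $\sigma$ is rational, the networks of depth at most $L$ are not universal, for any $L$.
\item[(c)] If $d\geq3$, the networks of depth one are not universal, for any $\sigma$.
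\end{itemize}
\end{theorem}

A congruence cannot duplicate its input, but the differential of $g$ can. Since $\sigma$ may be nowhere differentiable, we use a bias whose spectrum fills an interval, which has a smoothing effect.

Fix $a>2r>0$ and let $\tau(x)=\sigma(a+rx)$ on $[-2,2]$. Define the Chebyshev polynomials by $\sum_kU_k(x)z^k=(1-zx+z^2)^{-1}$. They satisfy $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ and form an orthonormal basis for $d\mu=\sqrt{4-x^2}\,dx/2\pi$. Set
\[
c_k=\int\tau U_k\,d\mu,\qquad \psi_s(z)=\sum_{k\geq0}c_{s+k}z^k\quad(|z|<1),
\]
and let $\Gamma=(c_{i+j+1})_{i,j\geq0}$. Let $J_N$ be the matrix indexed by $0,\dots,N-1$ whose entries are one for $|i-j|=1$ and zero otherwise, and let $E_0=e_0e_0^\top$.

\begin{lemma}\label{lem:jacobi}
There are constants $b_{ij}$, with $b_{00}=0$, such that for fixed $i,j$ the $(i,j)$ block of
\[
\tau(J_N\otimes I_m+E_0\otimes H)
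\]
tends to $\psi_{i+j}(H)+b_{ij}I_m$ as $N\to\infty$, uniformly over $H\in\Sym(m)$ with $\|H\|\leq1/2$.
\end{lemma}

\begin{proof}
Diagonalizing $H$, we may assume that it is a scalar $h$. Let $J$ be the infinite version of $J_N$. For small $z$, the vector $v=(z^k)_{k\geq0}$ solves $((1+z^2)I-zJ)v=e_0$. By the Sherman--Morrison formula,
\[
\sum_kz^k\bigl(U_k(J+hE_0)-U_k(J)\bigr)=\frac{zh}{1-zh}\,vv^\top .
\]
Comparing coefficients gives, for $\tau=U_k$ and hence for all polynomials,
\[
\tau(J+hE_0)_{ij}-\tau(J)_{ij}=\psi_{i+j}(h)-c_{i+j}.
\]
Also $\tau(J)_{00}=c_0$, because $v_0=1$. For a polynomial and $N$ large, these entries do not change when $J$ is replaced by $J_N$. All the matrices have spectrum in $[-2,2]$, and $|c_k|\leq\max|\tau|$. So all terms are continuous in $\tau$ for the uniform norm, uniformly in $N$ and $|h|\leq1/2$. The Weierstrass theorem concludes the proof, with $b_{ij}=\tau(J)_{ij}-c_{i+j}$.
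\end{proof}

The next lemma translates the classical theorems of Kronecker and Hamburger on Hankel matrices into properties of $\tau$. Recall that a function is \emph{operator monotone} if the associated matrix function preserves $\preceq$ in every size \cite[Ch.~V]{bhatia}.

\begin{lemma}\label{lem:hankel}
We have $\deg\tau\leq\deg\psi_0\leq\operatorname{rank}\Gamma$. If $\Gamma$ is positive semidefinite, then $\tau$ is operator monotone on $(-2,2)$.
\end{lemma}

\begin{proof}
Suppose that $\operatorname{rank}\Gamma=q<\infty$. There is a nontrivial relation $\sum_{j=0}^qa_jc_{i+j+1}=0$, valid for all $i\geq0$. The product of $\psi_0$ and $\sum_ja_jz^{q-j}$ is then a polynomial of degree at most $q$. Thus $\deg\psi_0\leq q$.

Suppose that $\psi_0=A/B$, with real polynomials of degree at most $q$. Since $(c_k)\in\ell^2$, the expansion of $\tau$ gives, almost everywhere on $|z|=1$,
\[
\tau(z+z^{-1})=\frac{zA(z)B(z^{-1})-z^{-1}A(z^{-1})B(z)}{(z-z^{-1})\,B(z)B(z^{-1})}.
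\]
After cancelling $z-z^{-1}$, the numerator and denominator are polynomials of degree at most $q$ in $z+z^{-1}$. Thus $\deg\tau\leq q$.

If $\Gamma\succeq0$, Hamburger's theorem gives a positive measure $\nu$ on $\R$ with $c_{k+1}=\int h^kd\nu(h)$ for all $k\geq0$. It is carried by $(-1,1)$, since $c_k\to0$. For $0<\rho<1$,
\[
\sum_k\rho^kc_kU_k(x)=c_0+\rho\int\frac{x-\rho h}{1-\rho hx+\rho^2h^2}\,d\nu(h).
\]
As $\rho\to1$, the left side tends to $\tau$ in $L^2(\mu)$. The right side converges locally uniformly on $(-2,2)$, since the denominator is at least $1-x^2/4$. The limit integrand is an increasing M\"obius function of $x$ without pole in $(-2,2)$, so it is operator monotone.
\end{proof}

Say that $F:\calX\to\Sym(m)$ is \emph{realizable up to a shift} if, for each $\delta>0$, there are a block $\Phi$ and a constant $C\in\Sym(m)$ with $\|\Phi-F-C\|\leq\delta$ on $\calX$. By adding a bias, we can then take $C=tI$ for any large enough $t$.

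\begin{lemma}\label{lem:linear}
Let $s_1,\dots,s_q\in\{\pm1\}$. Assume that a leading principal submatrix $\Gamma'$ of $\Gamma$ has at least as many eigenvalues of each sign as this list. Then, for any $A_i\in\R^{m\times d}$, the map $X\mapsto\sum_is_iA_iXA_i^\top$ is realizable up to a shift on every compact set, with depth one.
\end{lemma}

\begin{proof}
For $\eta>0$, the map
\begin{equation}\label{eq:layer}
X\mapsto g\bigl((aI+rJ_N)\otimes I+r\eta E_0\otimes X\bigr)
\end{equation}
is a block of depth one. By Lemma~\ref{lem:jacobi}, for small $\eta$ and then large $N$, a leading principal submatrix of its output equals $\eta\,\Gamma'\otimes X+O(\eta^2)$ plus a constant. Choose $Q$ with $Q\Gamma'Q^\top=\diag(s_i)$. Apply to this submatrix the affine layer with weight $\eta^{-1/2}[A_1,\dots,A_q](Q\otimes I)$ and bias $I$. The error is $O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:powers}
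Let $q\leq\deg\tau$ and $k_0$ be nonnegative integers, and let $\beta>0$. There are a block $\Psi$ of depth one and affine maps $f_0,\dots,f_{k_0}$ such that
\[
\|f_k(\Psi(Y))-Y^k\|\leq(10\beta)^k\,2^{2-q}
\]
for all $k\leq k_0$ and all $Y\in\Spd(m)$ with $Y\preceq\beta I$.
\end{lemma}

\begin{proof}
Take for $\Psi$ the block \eqref{eq:layer}, with $\eta=1/(10\beta)$ and $N$ large. By Lemma~\ref{lem:jacobi}, it suffices to show that the uniform distance on $[0,1/10]$ from $h^k$ to the span of the $\psi_s$ is at most $2^{1-q}$. We use a duality argument from the theory of the backward shift \cite{dss}. Let $\nu$ be a signed measure on $[0,1/10]$, of total variation at most one, that annihilates all $\psi_s$. By the Hahn--Banach theorem, we must show that its moments satisfy $|m_k|\leq2^{1-q}$.

The function $\gamma(z)=\sum_km_kz^k=\int(1-hz)^{-1}d\nu(h)$ is analytic for $|z|<10$ and bounded by $2$ for $|z|\leq5$. Assume that it is not identically zero. For $s\geq0$, the coefficient of $z^s$ in the Laurent series of $\psi_0(z)\gamma(1/z)$ on $1/10<|z|<1$ is $\int\psi_s\,d\nu=0$. This product therefore extends analytically to $|z|>1/10$, including infinity. Hence $\psi_0$ is meromorphic on the Riemann sphere, so it is rational. Its number of poles, which is its degree, is at most the number of zeros of $\gamma$ in the closed unit disk.

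By Lemma~\ref{lem:hankel}, $\gamma$ has at least $q$ such zeros $z_1,\dots,z_q$, counted with multiplicity. The maximum principle for $\gamma(z)/\prod_i(z-z_i)$ on $|z|\leq5$ gives $|\gamma|\leq2\cdot4^{-q}2^q$ on the unit disk. Cauchy's estimates conclude the proof.
\end{proof}

The negative statements rest on two obstructions, neither of which depends on the matrix sizes.

\begin{proposition}\label{prop:rational}
Let $\deg\sigma\leq q$ with $1\leq q<\infty$. Along the half-line $I+te_1e_1^\top$, $t\geq0$, each output of a network of depth $L$ with an affine classifier is a rational function of $t$ of degree at most $q^L$.
\end{proposition}

\begin{proof}
If $y=A/B$ has degree $k$, with $A$ and $B$ coprime, then
\[
\frac{y(s)-y(t)}{s-t}=\frac{1}{B(s)B(t)}\sum_{i,j=0}^{k-1}M_{ij}s^it^j,
\]
where the B\'ezout matrix $M$ is invertible. This kernel thus has rank exactly $k$. In particular, $\sigma(s)-\sigma(t)=(s-t)\sum_{j=1}^qa_j(s)b_j(t)$ for some functions $a_j,b_j$. Multiplying on both sides by spectral projectors shows that
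\[
g(Y)-g(\tilde Y)=\sum_{j=1}^qa_j(Y)(Y-\tilde Y)\,b_j(\tilde Y).
\]
Let $Y(t)=\Phi(I+te_1e_1^\top)$, a matrix of rational functions. By induction on the layers, $(Y(s)-Y(t))/(s-t)$ is a sum of $q^L$ terms $u_k(s)v_k(t)^\top$, where $u_k$ and $v_k$ are vector-valued. Hence $u^\top Y(t)v$ has degree at most $q^L$ for all vectors $u,v$. For generic $u,v$, its pole order at each point of the Riemann sphere is the largest pole order among the entries of $Y$. These largest orders thus sum to at most $q^L$, which bounds the degree of every affine function of $Y$.
\end{proof}

For the second obstruction, let $\Omega=\det\bigl(\tfrac{1+\delta_{ij}}2\,\partial/\partial X_{ij}\bigr)$, a third-order differential operator on $\Sym(3)$. The symmetric Cayley identity, due to G{\aa}rding (see \cite[Thm.~2.2]{css}), reads
\begin{equation}\label{eq:cayley}
\Omega(\det X)^s=s(s+\tfrac12)(s+1)(\det X)^{s-1}.
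\end{equation}

\begin{proposition}\label{prop:pde}
Let $\Psi$ be an affine layer on $\Spd(3)$, or a block on $\Spd(3)$ with a M\"obius activation. For every continuous $u:(0,\infty)\to\R$, the entries of $u(\Psi(X))$ are annihilated by $\Omega^2$ in the sense of distributions.
\end{proposition}

\begin{proof}
Consider the following property of a smooth map $\Psi$ with symmetric values: for every symmetric $M$,
\begin{equation}\label{eq:flat}
\Omega^2\log|\det(M+\Psi(X))|=0
\end{equation}
wherever the determinant is nonzero. By continuity, it is enough to check this for a dense set of $M$. For the same reason, it implies the analogous identity for $\det(I+G\Psi)$ with $G$ symmetric, since this determinant is $\det G\,\det(G^{-1}+\Psi)$ for invertible $G$.

Differentiating \eqref{eq:cayley} at $s=0$ gives $\Omega\log\det X=\frac12(\det X)^{-1}$, and $s=-1$ gives $\Omega(\det X)^{-1}=0$. These are identities between rational functions. By translation, $\Psi(X)=X$ satisfies \eqref{eq:flat}. The property is clearly preserved by $\Psi\mapsto b\Psi+cI$ for real $b,c$. It is preserved by affine layers and by inversion, because
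\begin{align*}
\det(M+B+V\Psi V^\top)&=\det(M+B)\det(I+G\Psi),\\
\det(M+\Psi^{-1})&=\det(I+M\Psi)/\det\Psi,
\end{align*}
with $G=V^\top(M+B)^{-1}V$. So it holds for the maps in the statement.

Take $M=zI+C$ and expand \eqref{eq:flat} in powers of $1/z$. This gives $\Omega^2\tr(C+\Psi)^k=0$ for all $k$ and all symmetric $C$. Differentiating at $C=0$ shows that $\Omega^2$ annihilates every entry of $\Psi^{k-1}$. Finally, approximate $u$ locally uniformly by polynomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
\emph{Positive statements.} Let $\deg\sigma\geq2$. A function that is rational on every compact interval is rational, so we can choose $a$ and $r$ with $\deg\tau=\deg\sigma$. If $\sigma$ is rational, $j$ layers reproduce one layer with activation $\sigma^{(j)}$, whose degree is $(\deg\sigma)^j$. We may therefore apply Lemmas~\ref{lem:linear} and~\ref{lem:powers} with $\deg\tau$ as large as we wish. Each application costs a single layer when $\sigma$ is not rational.

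It suffices to approximate a polynomial map $F$. The $k$-th powers of the linear forms in a nonempty open set span all homogeneous polynomials of degree $k$. Hence each component of $F$ is a linear combination of powers $\tr(C_iX)^k$, with $C_1,\dots,C_m\succeq0$ and $k\leq k_0$. Writing $C_i=\sum_{j=1}^dv_{ij}v_{ij}^\top$, we see that
\[
\Lambda(X)=\diag\bigl(\tr(C_iX)\bigr)=\sum_{i,j}(e_iv_{ij}^\top)X(e_iv_{ij}^\top)^\top
\]
is a sum of $md$ congruences. If $\deg\tau\geq2md$, Lemma~\ref{lem:hankel} gives a leading principal submatrix of $\Gamma$ with $md$ nonzero eigenvalues of the same sign $s$. By Lemma~\ref{lem:linear}, there are a block $\Phi$ and a number $t$ such that $s(\Phi-tI)$ is as close to $\Lambda$ on $\calX$ as we wish.

Then $F$ is close to a fixed linear function of the powers $(s(\Phi-tI))^k$, and so to a linear function of $I,\Phi,\dots,\Phi^{k_0}$. With $\Phi$ now fixed, Lemma~\ref{lem:powers} approximates these powers arbitrarily well by affine functions of one block $\Psi\circ\Phi$. This proves universality, with depth two if $\sigma$ is not rational. It extends to LogEig classifiers because $t\log(I+Y/t)\to Y$ as $t\to\infty$.

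\emph{Negative statements.} A rational function of degree at most $q^L$ without poles on $[0,1]$ changes sign at most $q^L$ times there. It cannot approximate $\sin(Mt)$ for large $M$. By Proposition~\ref{prop:rational}, this settles rational activations at bounded depth and, with $q=1$, M\"obius activations at every depth.

Let $d\geq3$, and restrict the input to $X\oplus I_{d-3}$ with $X\in\Spd(3)$. By Proposition~\ref{prop:pde}, $\Omega^2$ annihilates all networks of depth one with an affine classifier, and all networks with a M\"obius activation and a LogEig classifier. It also annihilates their uniform limits on a ball. But $\Omega^2(\det X)^2=45$ by \eqref{eq:cayley}.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:powers} does not use the positivity of $\sigma$, so the logarithm can serve as the second nonlinearity. With enough padding and unconstrained weights, the network BiMap--ReEig--BiMap--LogEig followed by an affine map is thus already universal. For $d\geq3$, Proposition~\ref{prop:pde} shows that its ReEig layer cannot be removed.
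\end{remark}

\section{Expressivity of the feature extractor block and distance-based classifiers}\label{sec:features}

The classifiers used so far can amplify small variations of the features and subtract them from one another. We now ask what the block achieves alone. This matters when the target is an SPD matrix, or when the classifier only compares distances.

\begin{definition}
For $A,B\in\Spd(n)$, let $\beta_1,\dots,\beta_n$ be the eigenvalues of $A^{-1}B$. The affine-invariant and Thompson distances are
\[
\delta_{\mathrm{AI}}(A,B)=\Bigl(\sum_i\log^2\beta_i\Bigr)^{1/2},\quad
\delta_{\mathrm T}(A,B)=\max_i|\log\beta_i|.
\]
\end{definition}

The next result shows that the Loewner order is the only obstruction to producing features of arbitrary shape. These two distances are the only obstructions to producing them at arbitrary scale.

\begin{theorem}\label{thm:features}
Let $d,m\geq1$, and consider all blocks $\Phi:\Spd(d)\to\Spd(m)$.
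\begin{itemize}
\item[(a)] The $\Sym(m)$-valued maps $t\log\Phi$, with $t>0$, are universal if and only if neither $\sigma$ nor $-\sigma$ is operator monotone.
\item[(b)] The blocks are universal if and only if both of the following conditions hold:
\begin{itemize}
\item[(i)] $|\log(\sigma(x)/\sigma(y))|>|\log(x/y)|$ for some $x,y>0$;
\item[(ii)] for each $R>0$, there are SPD matrices $A,B$ of some size with $\delta_{\mathrm T}(A,B)\leq R<\delta_{\mathrm T}(g(A),g(B))$.
\end{itemize}
If (i) fails, every block is $1$-Lipschitz for $\delta_{\mathrm{AI}}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
If $\sigma$ or $-\sigma$ is operator monotone, each block preserves or reverses $\preceq$. The logarithm is operator monotone, so $x\mapsto(t\log\Phi(xI))_{11}$ is monotone. This rules out universality.

Otherwise, choose $a$ and $r$ such that neither $\tau$ nor $-\tau$ is operator monotone on $(-2,2)$. By Lemma~\ref{lem:hankel} applied to $\pm\tau$, the matrix $\Gamma$ is indefinite. By Lemma~\ref{lem:linear}, $Y\mapsto Y\oplus(-Y)$ is realizable up to a shift on every compact set. Composing a map that is realizable up to a shift with such a linear map gives another one, because a linear map sends constants to constants and multiplies errors by a fixed factor.

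Iterating, we obtain any number of copies of $Y$ and $-Y$. A final affine layer then gives any map $Y\mapsto\sum_i\pm(v_i^\top Yv_i)w_iw_i^\top$. Every linear map between spaces of symmetric matrices has this form. Now $\sigma$ is not a M\"obius function, since those are operator monotone up to sign. By Theorem~\ref{thm:degree}(a), every continuous $F:\calX\to\Sym(m)$ is therefore realizable up to a shift. That is, for each $\delta>0$ and all large $t$, some block satisfies
\begin{equation}\label{eq:shift}
\|\Phi(X)-tI-F(X)\|\leq\delta\qquad\forall X\in\calX.
\end{equation}
Then $t\log(\Phi/t)$ is within $2\delta$ of $F$ for large $t$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Necessity.} Affine layers are $1$-Lipschitz for both distances, a classical fact (cf.\ \cite{bougerol}). For $\delta_{\mathrm T}$, they preserve each inequality $Y\preceq\kappa\tilde Y$ with $\kappa\geq1$. The distance $\delta_{\mathrm{AI}}$ is Riemannian, and the length of a tangent vector $H$ at $Y$ is the Frobenius norm of $\hat H=Y^{-1/2}HY^{-1/2}$. An affine layer sends $\hat H$ to $S\hat HS^\top$, where $S=(VYV^\top+B)^{-1/2}VY^{1/2}$ has norm at most one.

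Assume that (i) fails and that $\sigma$ is smooth. Work in an eigenbasis of $Y$, with eigenvalues $y_i$. The differential of $g$ multiplies $H_{ij}$ by the divided difference of $\sigma$ at $y_i,y_j$ \cite[Ch.~V]{bhatia}. It therefore multiplies $\hat H_{ij}$ by
\[
\frac{\sinh\bigl(\frac12\log(\sigma(y_i)/\sigma(y_j))\bigr)}{\sinh\bigl(\frac12\log(y_i/y_j)\bigr)}\in[-1,1],
\]
understood as a limit if $y_i=y_j$. So $g$ is $1$-Lipschitz for $\delta_{\mathrm{AI}}$. Mollifying $s\mapsto\log\sigma(e^s)$ removes the smoothness assumption.

Thus, if (i) or (ii) fails, there is $R>0$ such that all blocks preserve the relation of being at distance at most $R$, for one of the two distances. The matrices $I$ and $e^R\oplus I_{d-1}$ are at distance $R$ for both. Their images under $X\mapsto X_{11}^2I_m$ are at distance at least $2R$, so this map cannot be approximated.

\emph{Sufficiency.} A positive operator monotone function on $(0,\infty)$ is nondecreasing and concave \cite[Ch.~V]{bhatia}, so it violates (i). If $-\sigma$ is operator monotone, so is $1/\sigma$, and (i) fails again. Hence \eqref{eq:shift} is available.

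Fix $\calX$. Call $\kappa>1$ \emph{attainable} if, for all $k$ and all continuous $u:\calX\to[1,\kappa]^k$, the map $\diag(u)$ is a uniform limit of blocks.

\emph{Step 1: some $\kappa$ is attainable.} We claim that, for some $a>2r>0$, the number $\lambda=(a-2r)c_1/(rc_0)$ satisfies $|\lambda|>1$. Let $\zeta(x)=(4-x^2)^{3/2}/6\pi$, a probability density on $[-2,2]$ with $-\zeta'(x)\,dx=x\,d\mu$. The function $\sigma_r(a)=\int\sigma(a+rx)\zeta(x)\,dx$ has derivative $c_1/r$. If the claim failed, this derivative would be at most $c_0/(a-2r)$ in modulus. Integrating in $a$ and letting $r\to0$ would give
\[
|\sigma(y)-\sigma(x)|\leq\int_x^y\frac{\sigma(s)}s\,ds\qquad(0<x<y).
\]
Then $\sigma$ would be locally Lipschitz, with $|\sigma'(s)|\leq\sigma(s)/s$ almost everywhere. This contradicts (i).

For such $a$ and $r$, let $\omega(x)=\psi_0\bigl((a-2r)(x-1)/r\bigr)/c_0$. This function is analytic near $1$, with $\omega(1)=1$ and $\omega'(1)=\lambda$. The matrix $B_N=aI+rJ_N-(a-2r)E_0$ is positive definite, so
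\[
Y\mapsto g\bigl(B_N\otimes I+(a-2r)E_0\otimes Y\bigr)
\]
is a block. By Lemma~\ref{lem:jacobi} with $i=j=0$, the map $Y\mapsto\omega(Y)$ is a uniform limit of blocks on the matrices with spectrum in some open interval $\mathcal I$ around $1$.

Since $|\lambda|>1$, Koenigs' theorem \cite[Thm.~8.2]{milnor} gives a real analytic $\chi$ near $0$ with $\chi(0)=\chi'(0)=1$ and $\omega(\chi(h))=\chi(\lambda h)$. For a small $\rho>0$, it follows that
\[
\omega^{(j)}(1+\lambda^{-j}h)=\chi\bigl(\lambda^j\chi^{-1}(1+\lambda^{-j}h)\bigr)\to\chi(h)
\]
uniformly on $|h|\leq2\rho$, and that all intermediate iterates stay in $\mathcal I$.

Let $u$ take its values in $[1,\chi(\rho)]^k$. By \eqref{eq:shift}, there is a block $\Phi=tI+H$ with $H$ within $\delta\leq\rho$ of $\diag(\chi^{-1}(u_i))$. For $j$ large and even,
\[
I+\lambda^{-j}H=\lambda^{-j}\Phi+(1-\lambda^{-j}t)I
\]
is a block. Applying $\omega^{(j)}$ and letting $j\to\infty$ shows that $\chi(H)$ is a limit of blocks. Letting $\delta\to0$ shows that $\chi(\rho)$ is attainable.

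\emph{Step 2: every $\kappa$ is attainable.} Suppose that the attainable numbers have a finite supremum $\kappa_*$. Apply (ii) with $R=\log\kappa_*$. After exchanging $A$ and $B$ if needed, there is a vector $v$ with $v^\top g(A)v=1$ and $v^\top g(B)v>\kappa_*$. Move $B$ slightly toward $A$ along the segment joining them. Then $\kappa'=v^\top g(B)v$ still exceeds $\kappa_*$, while the eigenvalues $\beta_i$ of $A^{-1}B$ lie in $[1/\kappa,\kappa]$ for some attainable $\kappa<\kappa_*$.

There is an invertible $S$ such that
\[
A_w:=(1-w)A+wB=S\diag(1-w+w\beta_i)S^\top .
\]
For $w\in[0,1]$, each diagonal entry ranges in a constant multiple of $[1,\kappa]$. So $\bigoplus_jA_{w_j(X)}$ is a limit of blocks, for any finite family of continuous $w_j:\calX\to[0,1]$. Applying $g$ and a congruence, so is $\diag(\vartheta(w_j))$, where $\vartheta(w)=v^\top g(A_w)v$. Note that $\vartheta(0)=1$ and $\vartheta(1)=\kappa'$.

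Given continuous $u_i:\calX\to[1,\kappa']$ and an integer $M$, set $z_i=(u_i-1)/(\kappa'-1)$ and
\[
w_{ij}=\min\bigl(1,(Mz_i-j+1)_+\bigr),\qquad j=1,\dots,M.
\]
Then $\sum_jw_{ij}=Mz_i$. For each $i$ and at each point of $\calX$, all but at most one of the $w_{ij}$ belong to $\{0,1\}$. Hence $M^{-1}\sum_j\vartheta(w_{ij})=u_i+O(1/M)$ uniformly. Averaging disjoint groups of entries of a diagonal matrix is a congruence. So $\kappa'>\kappa_*$ is attainable, a contradiction.

\emph{Step 3.} Let $F:\calX\to\Spd(m)$ be continuous. A partition of unity, slightly perturbed, approximates $F$ by a finite sum $\sum_ju_j(X)F_j$ with constant $F_j\in\Spd(m)$ and continuous $u_j>0$. This sum is the image of $\bigoplus_ju_j(X)I_m$ under the congruence by $[F_1^{1/2},F_2^{1/2},\dots]$. By Step~2 and a scaling, it is a limit of blocks.
\end{proof}

Table~\ref{tab:act} applies these results to common activations. The functions of the second row are operator monotone and not rational. Those of the third row satisfy $0\leq x\sigma'(x)\leq\sigma(x)$, so (i) fails. They are not operator monotone: ReEig and softplus are not concave, while the sigmoid and $\tanh$ have poles in the upper half-plane, which Loewner's theorem excludes \cite[Ch.~V]{bhatia}. In the last two rows, $\sigma(x)/x$ is strictly increasing for large $x$, which gives (i) and (ii) with scalars.

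\begin{table}[t]
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|c|c|c}
\hline
 & \multicolumn{2}{c|}{\textbf{Affine classifier}} & \multicolumn{2}{c}{\textbf{Block alone}}\\
\textbf{Activation} & any $L$ & $L=2$ & $t\log\Phi$ & $\Phi$\\
\hline
$x$, $1/x$, $x/(1+x)$ & No & No & No & No\\
$\sqrt x$, $\log(1+x)$ & Yes & Yes & No & No\\
ReEig, softplus, sigmoid, $\tanh$ & Yes & Yes & Yes & No\\
$x^2$ & Yes & No & Yes & Yes\\
$e^x$, $x/(1+e^{-x})$, $\max(\epsilon,x-1)$ & Yes & Yes & Yes & Yes\\
\hline
\end{tabular}
\vspace{3pt}
\caption{Universality of \eqref{eq:arch}, by Theorems~\ref{thm:degree} and~\ref{thm:features}.}
\label{tab:act}
\end{table}

In particular, a ReEig block never increases an affine-invariant distance, whatever its weights, depth and size. It can nevertheless separate classes, by contracting each class much more than the gaps between them. Consider the minimum-distance-to-mean classifier \cite{barachant}, which assigns a point to the class whose training features have the nearest Fr\'echet mean.

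\begin{corollary}\label{cor:mdm}
Let $\calX_1,\dots,\calX_K\subset\Spd(d)$ be disjoint compact classes. Consider any distance on $\Spd(d+1)$ that is bi-Lipschitz equivalent to the Euclidean one near $I$. There is a ReEig block with padding one and weights in $\GL(d+1)$ for which the minimum-distance-to-mean classifier is correct on every $\calX_k$, for any nonempty finite training sets in the classes.
\end{corollary}

\begin{proof}
Apply \eqref{eq:small} to the scalar function equal to $k$ on $\calX_k$. For small $\delta$ and $s$, the sets $\Phi(\calX_k)$ have diameter at most $\Delta=C\delta s$ and mutual distances at least $s/C$, where $C$ does not depend on $\delta$ or $s$. A Fr\'echet mean minimizes the mean squared distance to the training features of its class, and this minimum is at most $\Delta^2$. The mean is therefore within $\Delta$ of one of them, and within $2\Delta$ of every point of $\Phi(\calX_k)$. It suffices to choose $\delta$ with $3\Delta<s/C$.
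\end{proof}

This covers the five distances compared in \cite{oswald}: affine-invariant, log-Euclidean, Bures--Wasserstein, Euclidean and Stein, the last being a metric by \cite{sra}.

\section{Conclusion}

Congruence layers are expressive enough for universal approximation. For SPDNet, one extra row and column, together with an arbitrarily small relaxation of orthogonality, turn a finite-dimensional model into a universal one. For a general activation, universality is decided by its degree as a rational function when an affine classifier follows, and by the Loewner order and two invariant distances when none does. This answers the question of \cite{oswald} on the design of activations, for unconstrained weights and padded inputs. For instance, replacing $\max(\epsilon,x)$ by $\max(\epsilon,x-1)$ makes the feature extractor universal.

The approximation results are qualitative. We do not bound the depth in Theorem~\ref{thm:reeig} or the padding in Theorems~\ref{thm:degree} and~\ref{thm:features}, and we make no claim about training. Approximation rates are a natural next question.

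\end{document}
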